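# Stochastic Set Packing and b-matching by Rounding at Constant Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit packing problems in which items have fixed values and independent random size vectors, each revealed when its item is inserted. For sizes in $\{0,1\}^d$ and integer capacities $b_j\ge1$, Dean, Goemans and Vondrák proved that the adaptivity gap is $\Theta(\lambda)$, where $\sum_j\lambda^{-(b_j+1)}=1$. Their algorithms find a fixed set of items within a factor $5.6\sqrt d$ of the adaptive optimum for set packing, and within $21\lambda$ for b-matching with constant capacities.

We give one short proof of both guarantees. It yields the factor $5\lambda$ (thus $5\sqrt d$ for set packing) in deterministic polynomial time, even when the capacities are part of the input. The idea is to round the linear program by pipage steps that leave the total value unchanged, so that only the risk of overflow has to be followed. The same rounding improves their factor for sizes in $[0,1]^d$ and real capacities $b_j\ge1$. We also replace their two lower bounds on the gap by a single bound of $\lambda/2$.

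## 1 Stochastic Packing

We work in the model of Dean, Goemans and Vondrák [7], a knapsack problem with $d$ resources and uncertain consumption.

**Definition 1.1. (Stochastic Packing)** *There are $n$ items and a capacity vector $b\in\mathbb R^d$ with all $b_j\ge1$. Item $i$ has a value $v_i>0$ and a random size $S(i)\in\mathbb R_+^d$. Different items have independent sizes, while the coordinates of one item may be correlated. A set $F$ fits if $\sum_{i\in F}S(i)\le b$. We consider three classes:*

- *Restricted Packing (RP): $S(i)\in[0,1]^d$.*
- *b-matching (BM): $S(i)\in\{0,1\}^d$ and $b$ is integral.*
- *Set Packing (SP): b-matching with $b=(1,\dots,1)$.*

**Definition 1.2.** *A policy inserts items one by one and earns their values until an insertion causes an overflow. That insertion earns nothing and ends the process. An adaptive policy sees the sizes of the inserted items before choosing the next one. A non-adaptive policy follows a predetermined order. The best expected earnings are denoted by $ADAPT$ and $NONADAPT$, and the worst-case ratio of the two is the adaptivity gap.*

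As in [7], our algorithm outputs a set $F$ and takes credit only when all of $F$ fits. With $v(F)=\sum_{i\in F}v_i$, its expected value is

$$\operatorname{val}(F)=v(F)\Pr[F\text{ fits}]\le NONADAPT .$$

In all three classes a single item always fits, so $\operatorname{val}(\{i\})=v_i$. The algorithm receives only the values, the capacities and the means $\mu_j(i)=\mathbf E[S_j(i)]$, as rational numbers.

**1.1 Known results.** The main theorem of [7] determines the adaptivity gap for SP and BM up to a constant factor. Let $\lambda\ge1$ solve

$$\sum_{j=1}^d\lambda^{-(b_j+1)}=1, \tag{1}$$

so that $\lambda=\sqrt d$ for SP. Theorems 5.1 and 5.2 of [7] find a set with $\operatorname{val}(F)\ge ADAPT/(5.6\sqrt d)$ for SP and $\operatorname{val}(F)\ge ADAPT/(21\lambda)$ for BM. Both algorithms are deterministic and polynomial, the second when the capacities are constant. Lemmas 2.1 and 2.2 of [7] give instances with gaps $\sqrt d/2$ and $\lambda/4$. For RP, Theorem 7.1 of [7] gives the factor $120\kappa$, where $\kappa\ge1$ solves $\sum_j\kappa^{-b_j}=1$.

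We know of no simpler proofs of these bounds. Later work treats items whose 0/1 sizes are confined to $k$ coordinates each, with factors $2k$ [2] and $k+o(k)$ [5]. In our setting $k$ can equal $d$.

Pipage rounding is due to Ageev and Sviridenko [1]. Harvey and Olver [8] combined it with bounds on failure probabilities that are concave along its steps, and Blauth and Zenklusen [4] recently used the same concavity for multilinear polynomials. In one dimension, the objective $\operatorname{val}$ was studied in [6] and by Barak and Talgam-Cohen [3]. The latter choose among a greedy prefix, the next item, and their union. Our last step makes the same three-way choice.

**1.2 Our results.** We prove the bounds below for the classes of Definition 1.1. Those of [7] appear in brackets. All our algorithms are deterministic and polynomial, with $b$ part of the input.

| | Adaptivity gap at least | Approximation by a fixed set |
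|---|---|---|
| SP | $\sqrt d/2\quad[\sqrt d/2]$ | $5\sqrt d\quad[5.6\sqrt d]$ |
| BM | $\lambda/2\quad[\lambda/4]$ | $5\lambda\quad[21\lambda]$ |
| RP | not treated separately | $30\kappa\quad[120\kappa]$ |

We keep the linear program of [7] and its union bound on the probability of overflow, and reprove each in a few lines. What we replace is the rounding, where most of the work in [7] lies. There the items are sampled independently, so the value of the set and its risk of overflow are correlated random variables. Controlling their product takes a separate case for very valuable items, an expansion into three sums, the tuning of two parameters, and derandomization. This is done once for SP and again for BM.

If the value stays constant during the rounding, there is no correlation to control, and none of these steps is needed. Pipage steps of this kind leave one fractional item, which costs a factor of at most $5/4$. Our contribution is this use of the known tools, together with the charging argument for the lower bound.

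Section 2 proves the lower bound, and Sections 3–5 prove the upper bound. Section 6 applies the same rounding to RP. We do not revisit the hardness results of [7].

## 2 The advantage of adaptivity

We use the Bernoulli items of [7] with slightly different values, and charge the earnings of a non-adaptive policy to its one possible overflow.

**Lemma 2.1.** *For every integral $b$ with all $b_j\ge1$, and $\lambda$ given by (1), some instance of Stochastic b-matching satisfies*

$$ADAPT\ge\frac\lambda2\,NONADAPT .$$

*Proof.* Put $p=1/\lambda$ and $\delta=\min_jp^{b_j+1}$. For each $j$, take $N$ items of type $j$. Each has value $p^{b_j+1}/b_j$, and its size is the unit vector $e_j$ with probability $p$ and zero otherwise.

An adaptive policy can use each type until its coordinate is full or its supply runs out. As $N\to\infty$, the expected number of type $j$ items used tends to $b_j/p$. By (1), the expected earnings tend to $1/p=\lambda$. Fix $N$ with $ADAPT\ge(1-\delta/2)\lambda$.

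Now fix an order. The first $b_j$ items of type $j$, over all $j$, are worth at most $1$ in total. Any other item of type $j$ is preceded by some number $m\ge b_j$ of items of its type. Let $X$ count the nonzero ones among them. If $X\le b_j$, then some $m-b_j$ of them are all zero, so

$$\Pr[X\le b_j]\le\binom m{b_j}(1-p)^{m-b_j}=p^{-b_j}\Pr[X=b_j].$$

Let $E$ be the event that the earlier items respect the other $d-1$ capacities. It is independent of $X$. Our item causes the overflow with probability $r=p\Pr[E]\Pr[X=b_j]$, and it is reached with probability $\Pr[E]\Pr[X\le b_j]\le p^{-(b_j+1)}r$. Its expected earnings are therefore at most

$$p^{b_j+1}\bigl(p^{-(b_j+1)}r-r\bigr)\le(1-\delta)r .$$

At most one item causes the overflow, so the numbers $r$ sum to at most $1$. Hence $NONADAPT\le2-\delta$. ∎

## 3 Bounding the adaptive optimum

The benchmark is the linear program of [7]:

$$\mathcal V=\max\Bigl\{v\cdot x:\ x\in[0,1]^n,\quad\sum_ix_i\mu_j(i)\le b_j+1\ \text{ for all }j\Bigr\}. \tag{2}$$

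Its validity follows from a standard independence argument (compare [6] and [2, Claim 1]).

**Lemma 3.1.** *For sizes in $[0,1]^d$, we have $ADAPT\le\mathcal V$.*

*Proof.* Fix a policy, and let $I_i$ indicate that it inserts item $i$, successfully or not. This is decided before $S(i)$ is seen, so $I_i$ is independent of $S(i)$. The items inserted before the last one fit, and the last one adds at most $1$ to each coordinate. Thus $\sum_iI_iS_j(i)\le b_j+1$. Taking expectations shows that $x_i=\mathbf E[I_i]$ is feasible for (2). The policy earns at most $v\cdot x$ in expectation. ∎

## 4 The rounding algorithm

Write $1_F$ for the characteristic vector of $F$, and $F+k$ for $F\cup\{k\}$.

**Definition 4.1.** *An overflow polynomial is a multilinear polynomial $Q(y_1,\dots,y_n)$ with nonnegative coefficients such that $\Pr[F\text{ does not fit}]\le Q(1_F)$ for every set $F$.*

Given such a $Q$, put $P(F)=\max\{0,\,1-Q(1_F)\}$. Then $0\le P(F)\le\Pr[F\text{ fits}]$.

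**The algorithm.** Start from a point $y\in[0,1]^n$.

1. While $y$ has two fractional coordinates, vary these two within $[0,1]$, keeping $v\cdot y$ fixed. This traces a segment. Move $y$ to the endpoint with the smaller $Q$.
2. Now $y=1_F+qe_k$ for some $k\notin F$ and $q\in[0,1]$. Output $F$, $F+k$ or $\{k\}$, according to which term attains
$$G=\max\{\,v(F)P(F),\ \ v(F+k)P(F+k),\ \ v_k\,\}.$$

**Lemma 4.1.** *For sizes in $[0,1]^d$, any overflow polynomial $Q$ and any starting point $y$, the output $F^*$ satisfies*

$$\operatorname{val}(F^*)\ge\tfrac45\,(v\cdot y)\,(1-Q(y)).$$

*Proof.* A segment in Step 1 consists of points $y+t(e_i/v_i-e_l/v_l)$. On it, each monomial of $Q$ is either affine in $t$ or a nonnegative multiple of $(y_i+t/v_i)(y_l-t/v_l)$. So $Q$ is concave there, and the move does not increase it. Each move makes another coordinate integral and preserves $v\cdot y$. It therefore suffices to prove the bound for the point $y$ of Step 2.

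Since $Q$ is affine in $y_k$, we have $1-Q(y)\le(1-q)P(F)+qP(F+k)$. Multiplying by $v\cdot y=v(F)+qv_k\le v(F+k)$ and using $P(F)\le1$ gives

$$\begin{aligned}(v\cdot y)(1-Q(y))&\le(1-q)\,v(F)P(F)+q\,v(F+k)P(F+k)+q(1-q)\,v_k\\&\le\bigl(1+q(1-q)\bigr)G\ \le\ \tfrac54G .\end{aligned}$$

Finally, $G\le\operatorname{val}(F^*)$. ∎

The algorithm makes fewer than $n$ moves and evaluates $Q$ at $O(n)$ points. In the variables $z_i=v_iy_i$, a move only adds and subtracts numbers $z_i$ and $v_i$. One common denominator thus serves throughout, and all numbers keep polynomial length.

## 5 Stochastic Set Packing and b-matching

It remains to supply an overflow polynomial and a starting point. We take the multilinear form of the union bound used in [7].

**Definition 5.1.** *With $c_j=b_j+1$, let*

$$Q(y)=\sum_{j=1}^d\ \sum_{\substack{T\subseteq[n]\\|T|=c_j}}\ \prod_{i\in T}y_i\mu_j(i).$$

**Lemma 5.1.** *For Stochastic b-matching, $Q$ is an overflow polynomial. If $x$ is feasible for (2) and $y=x/(3\lambda)$, then $Q(y)\le2/9$.*

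*Proof.* A set overflows in coordinate $j$ only if some $c_j$ of its items all have a $1$ there. For a given set $T$ of items, this has probability $\prod_{i\in T}\mu_j(i)$. The first claim follows by the union bound.

For the second, expanding the $c$-th power of a sum produces each product of $c$ distinct terms $c!$ times. Hence

$$Q(y)\le\sum_j\frac1{c_j!}\Bigl(\sum_iy_i\mu_j(i)\Bigr)^{c_j}\le\sum_j\frac{(c_j/3)^{c_j}}{c_j!}\,\lambda^{-c_j}.$$

The sequence $(c/3)^c/c!$ equals $2/9$ at $c=2$. It decreases, because consecutive terms have ratio $(1+1/c)^c/3<1$ (a comparison also made in [2, Lemma 2]). Now apply (1). ∎

Solve (2), divide an optimal solution by $3\lambda$, and round. By Lemmas 3.1, 4.1 and 5.1,

$$\operatorname{val}(F^*)\ge\frac45\cdot\frac{\mathcal V}{3\lambda}\cdot\frac79\ge\frac{ADAPT}{4.83\,\lambda}.$$

This takes polynomial time for all capacities. The $j$-th inner sum of $Q$ is the coefficient of $t^{c_j}$ in $\prod_i(1+t\,y_i\mu_j(i))$, so it can be found by multiplying out. Constraints with $b_j\ge n$ are never violated and can be deleted first, which only lowers $\lambda$; if none remain, we take all items. Bisection on $[1,d]$ then gives a rational number in $[\lambda,1.01\lambda]$ to use in place of $\lambda$. This is legitimate because Lemma 5.1 needs only "$\le$" in (1). Since $1.01\cdot4.83<5$, we have proved the following.

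**Theorem 5.1.** *For Stochastic b-matching with arbitrary integer capacities $b_j\ge1$, and $\lambda$ given by (1), a set $F$ with*

$$v(F)\Pr[F\text{ fits}]\ge\frac{ADAPT}{5\lambda}$$

*can be computed from the values, capacities and mean sizes in deterministic polynomial time. In particular, $ADAPT\le5\lambda\,NONADAPT$. For Stochastic Set Packing the factor is $5\sqrt d$.*

Together with Lemma 2.1, this places the adaptivity gap between $\lambda/2$ and $5\lambda$ for every such $b$.

## 6 Restricted Stochastic Packing

For fractional sizes, we use the usual exponential moment bound as the overflow polynomial.

**Theorem 6.1.** *Suppose that the sizes lie in $[0,1]^d$ and all $b_j\ge1$, and let $\kappa\ge1$ solve $\sum_j\kappa^{-b_j}=1$. A set $F$ with $\operatorname{val}(F)\ge ADAPT/(30\kappa)$ can be computed in deterministic polynomial time.*

*Proof.* Put $\theta=6\kappa$ and

$$Q(y)=\sum_j\theta^{-b_j}\prod_i\bigl(1+\theta y_i\mu_j(i)\bigr).$$

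Convexity gives $\theta^s\le1+\theta s$ for $s\in[0,1]$. By Markov's inequality and independence,

$$\Pr\Bigl[\sum_{i\in F}S_j(i)>b_j\Bigr]\le\theta^{-b_j}\prod_{i\in F}\mathbf E\bigl[\theta^{S_j(i)}\bigr]\le\theta^{-b_j}\prod_{i\in F}\bigl(1+\theta\mu_j(i)\bigr).$$

Summing over $j$ shows that $Q$ is an overflow polynomial. Let $x$ be optimal for (2) and let $y=x/(2\theta)$. Then $\theta\sum_iy_i\mu_j(i)\le(b_j+1)/2\le b_j$, and so

$$Q(y)\le\sum_j(e/\theta)^{b_j}\le\frac e6\sum_j\kappa^{-b_j}=\frac e6 .$$

To compute with rational numbers, delete the constraints with $b_j\ge n$ as before. Round up $\kappa$, and then each coefficient $\theta^{-b_j}$, by a factor of at most $1.01$. We still have $Q(y)<0.46$ and $v\cdot y\ge\mathcal V/(12.12\kappa)$. Lemmas 3.1 and 4.1 give

$$\operatorname{val}(F^*)\ge\frac45\cdot\frac{\mathcal V}{12.12\,\kappa}\cdot0.54\ge\frac{ADAPT}{30\kappa}.\qquad∎$$
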